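# Exact walls and growth laws for the value function of several lossy storages

Claude

*Autonomous unpublished manuscript*

## Abstract

Several storages at one node can be operated exactly by propagating the conjugate of their joint value function. Girard proved that the walls of this piecewise-linear function have finitely many directions for two stores with losses, and for any number of stores with one common coefficient. His theorems do not locate the walls, and he asked whether the directions remain finite for three or more stores with distinct coefficients.

We determine the walls for any number $d$ of stores and any losses. Each wall fixes one water value or the ratio of two, at a constant taken from an explicit list, and every entry of the list occurs. The question has a negative answer, already for three stores, one arbitrarily small loss and periodic data. More precisely, let $r$ be the multiplicative rank of the round-trip efficiencies. For $d\ge3$, the largest number of wall directions of one value function at hour $t$ is $\Theta(t^r)$. With $N$ distinct marginal costs, the function has $O((Nt^r)^d)$ affine regions. Without losses we find the exact maximum, which does not depend on the horizon.

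## 1 Introduction

A group of storages at one node shares one hourly cost curve, while each device keeps its own level. Dynamic programming carries a convex function of these levels from hour to hour. Its conjugate is a piecewise-linear function of the water values $s=(s_1,\dots,s_d)$, and the size of the computation is governed by the *walls* between its affine regions.

Girard [1] proved two rigidity theorems for these walls. For two stores with arbitrary losses, a wall is parallel to an axis or lies on one of at most four lines through the origin. For $d$ stores with one common charge–discharge coefficient, it lies in a hyperplane $\{s_i=\text{const}\}$ or $\{s_i=s_j\}$. The constants are left to measurement, and [1] argues that no theorem gives them in terms of the data; the size bound there is conditional on their number. Whether the realized directions are finite for $d\ge3$ with distinct coefficients is posed as an open question.

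Both matters are settled by looking at the whole horizon at once. On a wall, two schedules are optimal. Their difference contains a route along which marginal energy passes from store to store, and the equation of the wall records the gain of that route. A route between two stores that have no other partner makes exactly one exchange. With a third store it can make an exchange every hour.

**Contributions.**

1. *A wall theorem for every dimension and all losses* (Theorem 1). It gives positions as well as directions, and contains both rigidity theorems of [1].
2. *Its converse* (Theorem 2). Every listed hyperplane carries a wall in some instance.
3. *Unconditional size bounds* (Corollaries 1 and 2). The size is polynomial in the horizon for fixed $d$. It is bounded independently of the horizon without losses, and also for a common efficiency with positive prices.
4. *A negative answer to the open question, with the exact growth rate* (Proposition 1 and Theorem 3). One value function can have $\Theta(t^r)$ directions, whatever the efficiencies.

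**Organisation.** Section 2 states the wall theorem and its converse. Section 3 draws the upper bounds, Section 4 gives the lower bounds, and Section 5 concludes. The proofs are in Appendices A to C.

### 1.1 Related work and positioning

Table 1 compares the results with those of [1], which is the closest work.

*Table 1. Known and new descriptions of the walls.*

| result | stores | directions | positions | number of regions |
|---|---|---|---|---|
| two-store theorem of [1] | $d=2$, any losses | at most 6 | not determined | conditional bound |
| $d$-store theorem of [1] | one common coefficient | at most $d(d+1)/2$ | not determined | conditional bound |
| this paper | any $d$, any losses | exact list; $\Theta(t^r)$ for $d\ge3$ | exact list | $O((Nt^r)^d)$; exact maximum if $r=0$ |

**Multipliers for storage.** Our optimality conditions are the usual ones. Cruise, Flatley, Gibbens and Zachary [2] use them for one store, and Anjos, Cruise and Solà Vilalta [3] for two lossless stores.

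**Flows with gains.** Over the whole horizon the problem is a generalized network flow [4, Ch. 15]. That such flows lead to relations between at most two potentials is classical; see the polybasic polyhedra of Fujishige, Makino, Takabatake and Kashiwabara [5], and Felsner and Knauer [6]. The lossless case belongs to discrete convex analysis [7]. We take the path argument from this theory. What we add is the determination of which gains occur for storages, and of how many occur together.

**Doubling constructions.** Zadeh [8] built networks with exponentially many successive shortest paths. Our fold (Lemma 3) adapts the simpler gadget of Disser and Skutella [9] to three stores. Geometrically it is the reflection step of Ben-Tal and Nemirovski [10] and of Kaibel and Pashkovich [11]. Those constructions choose their costs or angles freely. Here every gain must be assembled from fixed efficiencies, one factor at a time, and a lattice lemma (Lemma 4) is needed to do so within the horizon.

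## 2 Carrying $d$ states with losses

### 2.1 The block and its hourly step

Store $k\in\{1,\dots,d\}$ has a capacity $E_k\ge0$ and coefficients $0<c_k^-\le c_k^+$. Its load is $L_k(x)=c_k^+x$ for $x\ge0$ and $L_k(x)=c_k^-x$ for $x<0$. Put $\theta_k=c_k^+/c_k^-$, the inverse of its round-trip efficiency. The *loss rank* $r$ is the rank of the multiplicative group generated by $\theta_1,\dots,\theta_d$. Thus $0\le r\le d$, and $r=0$ means that all stores are lossless.

In hour $\tau$ the control $x_{k,\tau}$ lies in a non-empty compact interval $B_{k,\tau}$. With net inflows $a_{k,\tau}\in\mathbb R$, the levels and the total load satisfy
$$
\ell_{k,\tau}=\ell_{k,\tau-1}+a_{k,\tau}+x_{k,\tau},\qquad y_\tau=\sum_kL_k(x_{k,\tau}).\tag{1}
$$
The hour costs $\psi_\tau(y_\tau)$, where $\psi_\tau$ is finite, convex and piecewise linear. All slopes belong to a finite *catalogue* $\Pi$, and $N=|\Pi|$. If $r\ge1$ we assume $\min\Pi\ge0$, which makes the problem convex. These are the hypotheses of [1], without its restriction to two stores or to a common coefficient.

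Let $G_\tau$ be the hourly cost as a function of the controls, infinite outside their box. The forward recursion is
$$
Z_\tau=\bigl(Z_{\tau-1}+\iota_{\prod_k[0,E_k]}\bigr)\mathbin{\square}G_\tau(\,\cdot-a_\tau),
$$
where $\iota$ denotes an indicator and $\square$ infimal convolution. It starts from the indicator $Z_0$ of a point or of the level box.

A *carried object of hour $t\ge1$* is the conjugate $W$ of $Z_t$ after any subset of the $2d$ level inequalities has been imposed. Equivalently,
$$
W(s)=\max\Bigl\{\langle s,\ell_t\rangle-\sum_{\tau=1}^t\psi_\tau(y_\tau)\ :\ (1),\ x_{k,\tau}\in B_{k,\tau},\ \ell_{k,\tau}\in I_{k,\tau}\Bigr\}.\tag{2}
$$
Here $I_{k,\tau}=[0,E_k]$ for $0<\tau<t$. The interval $I_{k,0}$ encodes the start, and $I_{k,t}$ the inequalities imposed at hour $t$. We assume feasibility throughout. The substitution $\ell\mapsto E-\ell$ turns a backward sweep into a forward one, so all statements hold for backward sweeps with $s$ replaced by $-s$.

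A *region* is a maximal full-dimensional convex set on which $W$ is affine. A *wall* is a $(d-1)$-dimensional intersection of two regions, and its *direction* is its normal line. The walls cover exactly the points where $W$ is not differentiable. Since $\partial W(s)$ is the set of optimal final levels in (2), these are the points at which two optimal schedules end at different levels.

Implied constants depend only on $d$ and the coefficients.

### 2.2 The path reading, and the wall theorem

**Definition 1 (Gains).** Let $S$ be a set of one or two stores. An *$S$-word* is a sequence $w_1,\dots,w_m$ of stores, possibly empty, in which consecutive letters differ and $w_1\notin S$. Set
$$
\Gamma_t(S)=\Bigl\{\prod_{q=1}^m\theta_{w_q}^{\epsilon_q}\ :\ w\text{ an }S\text{-word of length }m\le t-1,\ \epsilon_q\in\{-1,0,1\}\Bigr\}.
$$

**Theorem 1 (Walls of the $d$-store block).** *Let $W$ be a carried object of hour $t$ that is not differentiable at $s$. Then at least one of the following holds, for some store $i$ and signs $\sigma,\sigma'\in\{-,+\}$:*

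- *(a) $s_i=0$;*
- *(b) $s_i/c_i^\sigma=\gamma\pi$, with $\pi\in\Pi$ and $\gamma\in\Gamma_t(\{i\})$;*
- *(c) $s_i/c_i^\sigma=\gamma\,s_j/c_j^{\sigma'}$, with $j\ne i$ and $\gamma\in\Gamma_t(\{i,j\})$.*

*In (b) and (c) one may also require the quotients $s_i/c_i^\sigma$ and $s_j/c_j^{\sigma'}$ to lie in $[\min\Pi,\max\Pi]$. In particular, every wall lies in one of these hyperplanes.*

The proof, in Appendix A, compares two optimal schedules. Weighted by the multipliers, their difference is a conserved flow. The part that ends in store $i$ must come from a linear piece of an hourly curve, which gives (b), or from the final level of another store, which gives (c). The word lists the stores visited on the way.

**Remark 1 (The two earlier theorems).** For $d=2$ the only $\{1,2\}$-word is empty, so (c) gives the four lines of [1], and (a) and (b) supply the missing positions. For $r=0$ every gain is $1$. Writing $c_i=c_i^\pm$, the walls then lie in the hyperplanes $\{s_i/c_i=s_j/c_j\}$ and $\{s_i=c_i\pi\}$ with $\pi\in\Pi\cup\{0\}$. The positions therefore do admit a closure theorem in terms of the data.

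**Theorem 2 (The list is exact).** *Fix the coefficients, positive capacities and $t\ge1$. Take any hyperplane of type (a), of type (b) with $\pi\ge0$, or of type (c). It contains a wall of a carried object of hour $t$ in some instance, and of hour $3t$ in some instance without inflows. The slopes $0,1$ suffice for (a) and (c). For (b) the slopes $0,\pi,M$ suffice, for every sufficiently large $M$.*

## 3 What stays finite

Write $\theta^n=\prod_k\theta_k^{n_k}$ for $n\in\mathbb Z^d$. If $S$ omits at least one store, then
$$
\{\theta^n:\|n\|_1\le(t-1)/2\}\subseteq\Gamma_t(S)\subseteq\{\theta^n:\|n\|_1\le t-1\}.
$$
For the first inclusion, write each letter $k$ exactly $|n_k|$ times. Before any letter that breaks the rules of an $S$-word, insert one filler letter with exponent zero. A ball of radius $t$ in a free abelian group of rank $r$ has $\Theta(t^r)$ elements, for any finite generating set. Hence
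$$
|\Gamma_t(S)|=\Theta(t^r).\tag{3}
$$

**Corollary 1 (Size).** *A carried object of hour $t$ has $O(t^r)$ wall directions and $O((Nt^r)^d)$ regions. If $r=0$ and $0\in\Pi$, the maximum number of regions over all instances and hours is exactly*
$$
\sum_{k=0}^d\binom dk2^{d-k}\prod_{q=0}^{k-1}(N-1+q).\tag{4}
$$

For two lossless stores, (4) equals $N^2+3N$. If $0\notin\Pi$, adding it to the catalogue gives an upper bound.

**Corollary 2 (When one arrangement serves all horizons).** *Fix the coefficients and $\Pi$, and let the instance and the hour vary.*

1. *All walls lie in one finite arrangement if $r=0$, and also if $r=1$ and $\min\Pi>0$.*
2. *Let $d\ge3$. Infinitely many directions occur if $r\ge1$ and $\min\Pi=0<\max\Pi$. They also occur if $0<\theta_k\theta_l\min\Pi<\max\Pi$ for some multiplicatively independent $\theta_k,\theta_l$.*

Part 1 covers any number of lossy stores with the same round-trip efficiency, provided all marginal costs are positive.

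## 4 What grows: three or more stores

Corollary 2 lets the instance vary. Infinitely many directions also appear along a single run with fixed power ratings.

**Proposition 1 (A periodic counterexample).** *Let $d=3$, with $c_3^+=\theta>1$ and all other coefficients equal to $1$. Take no inflows, capacities $(6,4,2)$, initial levels $(3,3,0)$, and constant boxes $B_1=[-1,5]$, $B_2=B_3=[-2,2]$. Let $\psi_\tau(y)=\max(0,y-\bar y_\tau)$, where $\bar y$ repeats the six values*
$$
\theta,\quad-3,\quad-2,\quad7+2\theta,\quad-5,\quad0.
$$
*For every $m\ge1$, each carried object of hour $6m$ has a wall in the plane $\{s_2=\theta^ms_1\}$.*

This exhibits one new direction per period. The full order of growth allowed by Theorem 1 is reached inside one object.

**Theorem 3 (Growth law).** *Fix $d\ge3$ and any coefficients with $r\ge1$. As $t\to\infty$, the largest number of wall directions of a carried object of hour $t$ is $\Theta(t^r)$. The lower bound holds without inflows and with $\Pi=\{0,1\}$. With three slopes and no inflows, a carried object of hour $t$ can have $\Omega(t^{r(d-2)})$ regions.*

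The construction, in Appendix C, acts on the set of values of $\log(s_1/s_2)$ at which walls occur. A *shift* translates this set by $\pm\log\theta_k$. A *fold* adds its mirror image, provided the set is positive. Each takes a bounded number of hours. To reach $t^r$ walls, one needs $r\log_2t-O(1)$ folds separated by only $O(t)$ shifts in total. Lemma 4 provides these shifts, with no Diophantine condition on the efficiencies.

## 5 Discussion and conclusion

The form of the walls survives all losses: each involves at most two water values, and those involving two pass through the origin. The finiteness of their directions does not survive. It holds for a pair because there is no third store to pass through, and for lossless stores because passing through costs nothing. Otherwise the number of directions can grow, with the loss rank as its exponent.

Two limits remain. For $d\ge3$ with losses, the exponent of the number of regions is located only between $r(d-2)$ and $rd$. The constructions for Theorems 2 and 3 use hour-dependent power boxes, including forced moves. The hypotheses of [1] allow these, but for constant boxes we prove only the unboundedness in Proposition 1. All bounds concern the size of the carried object, and no running time is claimed.

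## Appendix A. From walls to paths

**Lemma 1 (Multipliers).** *Fix $s$, and put $\lambda_{k,0}=0$ and $\lambda_{k,t+1}=s_k$. Given numbers $\lambda_{k,\tau}$ and $p_\tau$ for $1\le\tau\le t$, consider these conditions on a feasible schedule:*

- *(C1) $p_\tau\in\partial\psi_\tau(y_\tau)$;*
- *(C2) $x_{k,\tau}$ maximises $\lambda_{k,\tau}x-p_\tau L_k(x)$ over $B_{k,\tau}$;*
- *(C3) $\ell_{k,\tau}$ maximises $(\lambda_{k,\tau+1}-\lambda_{k,\tau})\ell$ over $I_{k,\tau}$, for $0\le\tau\le t$.*

*A feasible schedule satisfying them is optimal in (2). Conversely, there is one choice of $(\lambda,p)$ for which all optimal schedules satisfy them.*

*Proof.* Add to the objective the terms
$$
\sum_{k,\tau}\lambda_{k,\tau}(\ell_{k,\tau-1}+a_{k,\tau}+x_{k,\tau}-\ell_{k,\tau})+\sum_\tau p_\tau\Bigl(y_\tau-\sum_kL_k(x_{k,\tau})\Bigr).
$$
The resulting Lagrangian is separable, and equals the objective on feasible schedules. Conditions (C1)–(C3) say that the schedule maximises it when (1) is dropped. This proves sufficiency.

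If $r=0$, problem (2) is a linear program. If $r\ge1$, it becomes one on relaxing the load equation to $y_\tau\ge\sum_kL_k(x_{k,\tau})$, which keeps the value because $\psi_\tau$ is non-decreasing. Linear programming duality gives $(\lambda,p)$ for which the maximum of the Lagrangian is $W(s)$. Every optimal schedule attains this maximum. ∎

**The time-expanded graph.** Take a node $(k,\tau)$ for each store and hour, and a *bus* $b_\tau$ for each hour, $1\le\tau\le t$. The edges from $(k,\tau)$ to $(k,\tau+1)$ form *rail* $k$ and carry the variables $\ell_{k,\tau}$. The *spoke* from $b_\tau$ to $(k,\tau)$ carries $x_{k,\tau}$. Edges may be traversed in either direction.

A *signed path* is a simple path from $(i,t)$ to a bus or to another node $(j,t)$, with a sign on each of its spokes. It determines positive *weights* $\mu$ on its nodes, up to a common factor. Weights are equal across a rail edge, and $\mu_{(k,\tau)}=c_k^\sigma\mu_{b_\tau}$ across a spoke of sign $\sigma$. The *gain* is the weight of the first bus divided by that of the last. It does not depend on the sign of the first spoke, nor on that of the last when the path ends at $(j,t)$.

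**Lemma 2 (Gains of paths).** *The gains of signed paths from $(i,t)$ to a bus form exactly $\Gamma_t(\{i\})$. The gains of signed paths from $(i,t)$ to $(j,t)$ form exactly $\Gamma_t(\{i,j\})$.*

*Proof.* Suppose a path visits $m+1\le t$ buses, and runs on rail $w_q$ between the $q$-th bus and the next. Simplicity gives $w_1\ne i$ and $w_q\ne w_{q+1}$. As the signs of the two spokes of that run vary, the ratio of the two bus weights takes the values $\theta_{w_q}^{-1},1,\theta_{w_q}$. The gains of the path are therefore the products $\prod_q\theta_{w_q}^{\epsilon_q}$. They do not depend on the order of the letters.

*From paths to words.* For a path ending at a bus, $w$ is an $\{i\}$-word. Now let the path end at $(j,t)$, and let $m\ge1$. Then also $w_m\ne j$.

Some letter lies outside $\{i,j\}$. Indeed, suppose that the path uses only these two rails. It descends rail $i$ to a first bus $b_\tau$ and enters $(j,\tau)$. It cannot go to an earlier hour and return, since both nodes $(i,\tau),(j,\tau)$ have been visited. It cannot cross a later bus, since all later nodes of rail $i$ have been visited. So it climbs straight to $(j,t)$, and $m=0$, a contradiction.

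If $w_1$ or $w_m$ lies outside $\{i,j\}$, then $w$ or its reverse is an $\{i,j\}$-word. Otherwise $w_1=j$ and $w_m=i$. Consecutive letters then differ cyclically, and a rotation starting at a letter outside $\{i,j\}$ is an $\{i,j\}$-word.

*From words to paths.* Given an $\{i\}$-word, start at $(i,t)$. For $q=1,\dots,m$, cross the bus $b_{t-q+1}$ to rail $w_q$ and descend one hour. End at $b_{t-m}$.

Given an $\{i,j\}$-word, start two strands at $(i,t)$ and $(j,t)$. At step $q$, one strand crosses $b_{t-q+1}$ to rail $w_q$, and then both descend one hour. If $q<m$ and a strand is on rail $w_{q+1}$, that strand is the one to cross; otherwise either may cross. Rail $w_1$ is unoccupied at the start, and the rule leaves rail $w_{q+1}$ unoccupied after step $q$. The strands therefore never meet. Joining them through $b_{t-m}$ gives a simple path whose runs between buses lie on $w_1,\dots,w_m$, in some order. ∎

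**Proof of Theorem 1.** Take two optimal schedules with different final levels, and common multipliers from Lemma 1. Write $\Delta$ for differences between the two schedules. Conditions (C1)–(C3) have three consequences.

- If $\Delta\ell_{k,\tau}\ne0$, then $\lambda_{k,\tau}=\lambda_{k,\tau+1}$. In particular $\lambda_{k,1}\Delta\ell_{k,0}=0$.
- Always $\lambda_{k,\tau}\Delta x_{k,\tau}=p_\tau\Delta L_k(x_{k,\tau})$. If $\Delta x_{k,\tau}\ne0$, the concave function in (C2) is constant on an interval of positive length. Then $\lambda_{k,\tau}=c_k^\sigma p_\tau$ for some sign $\sigma$, which we assign to the spoke.
- If $\Delta y_\tau\ne0$, then $p_\tau$ is a subgradient of $\psi_\tau$ at two points, so $p_\tau\in\Pi$.

Choose $i$ with $\Delta\ell_{i,t}\ne0$, so that $\lambda_{i,t}=s_i$. If $s_i=0$, then (a) holds. Assume $s_i\ne0$.

Call an edge *active* if its variable differs between the schedules. Let $C$ be the component of $(i,t)$ in the graph of active edges. Sum over the nodes of $C$ the identities
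$$
\lambda_{k,\tau}(\Delta\ell_{k,\tau-1}+\Delta x_{k,\tau}-\Delta\ell_{k,\tau})=0,\qquad p_\tau\Bigl(\Delta y_\tau-\sum_k\Delta L_k(x_{k,\tau})\Bigr)=0.
$$
Inactive edges and initial levels contribute nothing. An active edge that meets $C$ has both ends in $C$, and its two terms cancel. What remains is
$$
\sum_{b_\tau\in C}p_\tau\Delta y_\tau=\sum_{(k,t)\in C}\lambda_{k,t}\Delta\ell_{k,t}.
$$
The term $k=i$ is non-zero, so another term is non-zero too. Hence $C$ contains a bus with $p_\tau\in\Pi$, or a node $(j,t)$ with $j\ne i$ and $\lambda_{j,t}=s_j$.

Join $(i,t)$ to that node by a simple path of active edges. The multipliers along this signed path are proportional to its weights. By Lemma 2, the first case gives (b) and the second gives (c). The quotients $s_i/c_i^\sigma$ and $s_j/c_j^{\sigma'}$ are the prices $p_\tau$ of the first and last bus, which lie in $[\min\Pi,\max\Pi]$ by (C1). Finally, a $(d-1)$-dimensional convex set covered by finitely many hyperplanes lies in one of them. ∎

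## Appendix B. From paths to walls

**Proof of Theorem 2.** Treat (a) as (b) with $\pi=0$. Let $S=\{i\}$ in case (b) and $S=\{i,j\}$ in case (c). By Lemma 2, choose a signed path with the required gain and end signs. Give its last bus weight $1$, and give weight $1$ to all nodes off the path. We use the carried object with all final level bounds imposed.

*A reference schedule.* Let $\delta=\min_kE_k/4$. A spoke of the path with sign $\sigma$ gets the box $\sigma[0,2\delta]$ and the control $\sigma\delta$. Every other spoke gets the box $\{0\}$. Pin the initial levels at $0$, and choose the other levels as follows:

- $\ell_{k,\tau}=E_k/2$ on the rail edges of the path;
- on the other rail edges, $\ell_{k,\tau}=E_k$ if $\mu_{(k,\tau+1)}\ge\mu_{(k,\tau)}$, and $\ell_{k,\tau}=0$ otherwise;
- $\ell_{k,t}=E_k/2$ for $k\in S$, and $\ell_{k,t}=E_k$ for $k\notin S$.

Define the inflows by (1), and let $\bar y_\tau$ be the resulting loads. Put $\psi_\tau(y)=M\max(0,y-\bar y_\tau)$. In case (b), replace the curve at the last bus of the path by $\pi y$.

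*Multipliers.* Take $(\lambda,p)=\rho\mu$. In case (b), let $\rho=\pi$ and let $M$ be at least as large as every bus price. In case (c), let $M=1$ and let $\rho>0$ be any number small enough that all bus prices are at most $1$. Then (C1)–(C3) hold whenever
$$
s_k=\rho\mu_{(k,t)}\quad(k\in S),\qquad s_k>\rho\mu_{(k,t)}\quad(k\notin S).
$$
These points form a $(d-1)$-dimensional subset of the given hyperplane.

*A second optimum.* Orient the path towards $(i,t)$ and take a small $\varepsilon>0$. Change the schedule as follows.

- On a rail edge of the path with weight $\mu$, add $\varepsilon/\mu$ to the level if the edge points forward in time. Otherwise subtract it.
- On a spoke of the path, add $\varepsilon/\mu_{(k,\tau)}$ to the control if the spoke points away from its bus. Otherwise subtract it.
- Add $\varepsilon/\mu_{(i,t)}$ to $\ell_{i,t}$. In case (c), subtract $\varepsilon/\mu_{(j,t)}$ from $\ell_{j,t}$.

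The level equations still hold. Each spoke of the path changes the load of its bus by $\pm\varepsilon/\mu_{b_\tau}$. These changes cancel, except at the last bus in case (b), where the curve is linear.

Every changed control or level was interior to its interval, and its objective in (C2) or (C3) is constant. For small $\varepsilon$ the new schedule is thus feasible and satisfies (C1)–(C3). It ends at different levels, so the hyperplane contains a wall.

*Removing the inflows.* Replace each hour by three. The first has singleton boxes that bring the reference levels to $E/2$. The second is the original hour without its inflow. The third has singleton boxes that bring the reference levels to their prescribed values. Give the new hours $\psi=0$ and $p=0$, and keep $\lambda$ constant within each triple. The new intermediate levels lie in $[E_k/4,3E_k/4]$, so the same argument applies. ∎

**Proof of Corollary 1.** By (3), Theorem 1 lists $O(t^r)$ directions and $O(Nt^r)$ hyperplanes. An arrangement of $n$ hyperplanes has $O(n^d)$ chambers, and $W$ is affine on each.

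Let $r=0$, rescale the levels so that all coefficients are $1$, and write $\Pi=\{\pi_1<\dots<\pi_N\}\ni0$. By Theorem 1, $W$ is differentiable outside the sets $\{s_i\in\Pi\}$ and $\{\pi_1\le s_i=s_j\le\pi_N\}$. A component of their complement is specified by three choices:

- the $k$ coordinates that lie in $(\pi_1,\pi_N)$;
- the side of this interval on which each other coordinate lies;
- the joint order of the $k$ coordinates and of $\pi_2,\dots,\pi_{N-1}$.

The components are convex, and their number is (4).

For equality, start half full and take capacities so large that no level bound is reached. Then $W$ is a linear function plus $\sum_\tau G_\tau^*$. For each $i$ and $\pi\in\Pi$, use one hour with curve $\pi y$ in which only store $i$ moves, within $[-1,1]$. It contributes $|s_i-\pi|$. For each pair $i,j$, use one hour with curve $\max(\pi_1y,\pi_Ny)$ in which only these two stores move, within $[-1,1]$. It contributes
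$$
\min_{\pi_1\le p\le\pi_N}\bigl(|s_i-p|+|s_j-p|\bigr),
$$
which equals $|s_i-s_j|$ on $[\pi_1,\pi_N]^2$. On a segment joining two different components, one of these convex summands is not affine, so neither is $W$. Different components thus lie in different regions. ∎

**Proof of Corollary 2.** If $r=0$, all gains are $1$. If $r=1$ and $\min\Pi>0$, Theorem 1 lets us take $\gamma$ to be a ratio of two numbers in $[\min\Pi,\max\Pi]$. A cyclic subgroup of the positive reals has finitely many such elements. This proves part 1.

The first claim of part 2 follows from (3) and Theorem 2, after multiplying the curves by $\max\Pi$.

For the second claim, take $i=l$, a store $j\notin\{k,l\}$, and the word $k,l,k,l,\dots$ of length $t-1$. In Lemma 2, let the strand from $(i,t)$ make every crossing. The path then visits all buses, and its runs follow the order of the word. Start with bus weight $1$ and choose the signs by this rule:

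- across a run on rail $k$, multiply the weight by $\theta_k$ if it is at most $1$;
- across a run on rail $l$, divide the weight by $\theta_l$ if it exceeds $1$;
- in all other cases keep the weight.

All bus weights stay in $[1/\theta_l,\theta_k]$, and each pair of runs $k,l$ changes the weight at least once. By independence, the gains take infinitely many values as $t$ grows.

In the proof of Theorem 2, now give each curve the slopes $\min\Pi$ and $\max\Pi$, with its kink at $\bar y_\tau$. Since $\max\Pi/\min\Pi>\theta_k\theta_l$, condition (C1) holds for an open interval of scales $\rho$. The rest of that proof is unchanged. ∎

**Proof of Proposition 1.** Let $0<\rho<\theta^{-m-1}$ and $v_q=\rho\theta^q$. In period $q=1,\dots,m$, use this schedule and these multipliers.

| hour of the period | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $x_1$ | $-1$ | $-1$ | $-1$ | $5$ | $-1$ | $-1$ |
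| $x_2$ | $1$ | $-1$ | $-1$ | $2$ | $-2$ | $1$ |
| $x_3$ | $1$ | $-1$ | $0$ | $2$ | $-2$ | $0$ |
| $\ell$ | $(2,4,1)$ | $(1,3,0)$ | $(0,2,0)$ | $(5,4,2)$ | $(4,2,0)$ | $(3,3,0)$ |
| $p$ | $v_{q-1}$ | $v_q$ | $v_q$ | $0$ | $1$ | $v_q$ |
| $\lambda_1$ | $\rho$ | $\rho$ | $\rho$ | $\rho$ | $\rho$ | $\rho$ |
| $\lambda_2$ | $v_{q-1}$ | $v_q$ | $v_q$ | $v_q$ | $v_q$ | $v_q$ |
| $\lambda_3$ | $v_q$ | $v_q$ | $v_q$ | $v_q$ | $v_{q+1}$ | $v_{q+1}$ |

In the last period, replace $v_{m+1}$ by any $u\in[v_m,v_{m+1}]$. Put $s=(\rho,v_m,u)$.

The loads equal $\bar y$ and the prices lie in $[0,1]$, which gives (C1). Condition (C2) holds entry by entry. Indeed, a control is at its upper bound when $\lambda>c^+p$, and at its lower bound when $\lambda<c^-p$. In the remaining cases it is positive only if $\lambda=c^+p$, and negative only if $\lambda=c^-p$. The only jumps of $\lambda$ are increases, after hour 1 for store 2 and after hour 4 for store 3. The store is full at these times, which gives (C3).

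Now modify the schedule.

- In the very first hour, add $1$ to $x_1$.
- In hour 1 of period $q$, subtract $\theta^{-q}$ from $x_3$. If $q\ge2$, also add $\theta^{-(q-1)}$ to $x_2$.
- In hour 2 of period $q$, add $\theta^{-q}$ to $x_3$ and subtract $\theta^{-q}$ from $x_2$.

The loads do not change, and all bounds still hold. Each modified control stays on a piece where its objective in (C2) is constant. Stores 2 and 3 are still full at their jumps. The new schedule is therefore optimal, and its final levels differ by $(1,-\theta^{-m},0)$. As $\rho$ and $u$ vary, $s$ covers a two-dimensional part of $\{s_2=\theta^ms_1\}$. ∎

## Appendix C. Many walls in one object

Rescale the levels so that $c_k^-=1$ and $c_k^+=\theta_k$. This does not change the number of directions or regions. Give all stores the same capacity $E$, start them at $E/2$, and write $\xi_k=\ell_k-E/2$. There are no inflows.

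**Three elementary operations.** Each takes at most two hours.

- A *translation* is an hour with singleton boxes and zero cost. It adds a fixed vector to $\xi$.
- A *cut* translates store $k$ by $-E/2$ and back, which imposes $\xi_k\ge0$. With the opposite signs it imposes $\xi_k\le0$. The two cuts together *pin* $\xi_k=0$.
- A *transfer* from $k$ to $l$, with rate $\eta=c_k^\sigma/c_l^{\sigma'}$ and bound $A$, uses controls $x_k=2\sigma A-\alpha$ and $x_l=2\sigma'A+\alpha'$ with $\alpha,\alpha'\in[0,A]$. The other stores are idle. The curve is $M\max(0,y-\bar y)$, where $\bar y$ is the load at $\alpha=\alpha'=0$. A translation then removes the two offsets.

Call a feasible schedule *admissible* if it pays nothing in any transfer. In an admissible schedule a transfer withdraws $\alpha$ and delivers $\alpha'\le\eta\alpha$.

We choose the bounds $A$ successively, each large enough for the moves described below. We then choose $E$ so large that level bounds matter only in cuts, and finally we choose $M$.

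For $s$ in a given bounded set and $M$ large enough, the maximum in (2) is attained at an admissible schedule. To see this, divide the feasible polytope into finitely many polytopes on which all costs are affine. These do not depend on $M$, and the maximum is attained at one of their vertices. Each inadmissible vertex pays a fixed positive multiple of $M$, so for large $M$ it loses to an admissible schedule.

Call a store *free* if $\xi_k=0$ in all admissible schedules. Suppose that all stores except 1 and 2 are free, and that the admissible values of $(\xi_1,\xi_2)$ form a non-empty polytope $Q$. For $u,v>0$ set
$$
h(u,v)=\max_{Q}(u\xi_1+v\xi_2),\qquad D=\{\log(u/v):h\text{ is not differentiable at }(u,v)\}.
$$
A translation adds a linear function to $h$ and leaves $D$ unchanged.

**Lemma 3 (Shift and fold).** *Let $d\ge3$. In a bounded number of hours, and ending again with all stores except 1 and 2 free, one can replace $D$ by*

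1. *$D+\log\theta_k$ or $D-\log\theta_k$, for any store $k$;*
2. *a superset of $D\cup(-D)$, provided $D\subset(0,\infty)$.*

*More generally, the operation in part 2 produces a superset of $D'\cup(-D')$ for every $D'\subseteq D\cap(0,\infty)$.*

*Proof.* To *move* the content of a store to a free store at rate $\eta$, translate it to be non-negative, transfer it, and pin the old store. When all water values are positive, it is optimal to deliver the full amount. Up to a linear term, the move therefore multiplies the corresponding argument of $h$ by $\eta$. Rate $1$ is always available.

For part 1, first make store $k$ free, moving its content at rate $1$ if necessary. Move the second coordinate of $Q$ into store $k$ and back. Use the coefficient $c_k^+$ in exactly one of these two moves, and the coefficients $c^-=1$ everywhere else. Then restore the original places at rate $1$. Up to a linear term, this gives $h(u,\theta_k^{\pm1}v)$, with either sign available.

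For part 2, translate $Q$ so that its points are $(z,-w)$ with $z,w\ge0$. Make three transfers at rate $1$.

- Transfer from 1 to 3, and impose $\xi_1\ge0$. Stores 3 and 1 now hold amounts $\alpha_1,\alpha_2\ge0$ with $\alpha_1+\alpha_2\le z$.
- Transfer from 3 to 2, withdrawing $\beta_1\ge0$.
- Transfer from 1 to 2, withdrawing $\beta_2\ge0$, and pin store 2. This requires $\beta_1+\beta_2\ge w$.

Stores 1 and 3 end with $\alpha_2-\beta_2$ and $\alpha_1-\beta_1$. Every choice with $\alpha_1+\alpha_2=z$ and $\beta_1+\beta_2=w$ is admissible. For fixed $(z,w)$, the maximum of $u\xi_1+v\xi_3$ is therefore $z\max(u,v)-w\min(u,v)$. Move the content of store 3 to store 2 at rate $1$. Up to a linear term, the new function is
$$
h\bigl(\max(u,v),\min(u,v)\bigr),
$$
where $h$ refers to the translated $Q$. It agrees with $h$ for $u>v$ and is symmetric. ∎

The next lemma supplies the shifts. We use Minkowski's second theorem [12, Ch. VIII]: the product of the successive minima of a Euclidean lattice of rank $r$ lies between two positive multiples of its covolume, with constants depending only on $r$.

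**Lemma 4 (Short doubling sequences).** *For each $r\ge0$ there is $\kappa_r>0$ with the following property. Let $\Lambda$ be a Euclidean lattice of rank $r$, and let $\varphi$ be a linear form that is injective on $\Lambda$. Then there are $K\ge0$ and $g_1,\dots,g_K\in\Lambda$ with*
$$
\varphi(g_q)>0,\qquad\varphi(g_{q+1})\ge2\varphi(g_q),\qquad\sum_q|g_q|\le1,\qquad2^K\ge\frac{\kappa_r}{\operatorname{covol}\Lambda}.
$$

*Proof.* In this proof constants depend only on $r$. We use induction on $r$. For $r=0$ the covolume is $1$, and we take $K=0$. For $r\ge1$ it suffices, by rescaling the lattice, to obtain $\sum_q|g_q|=O(1)$.

We may assume that $\Lambda$ spans $\mathbb R^r$ and that $\varphi=\langle e,\cdot\rangle$ with $|e|=1$. Call $\varphi(g)$ the *height* of $g$, and call the norm of its component orthogonal to $e$ its *width*.

*Reduction of the rank.* Let $\Lambda_H$ be obtained from $\Lambda$ by multiplying all heights by $H$. Its covolume is $H\operatorname{covol}\Lambda$. Its last successive minimum is continuous in $H$ and tends to infinity. Take the least $H\ge1$ for which this minimum is at least $1$.

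By Minkowski's theorem, independent vectors attaining the first $r-1$ minima generate a lattice of covolume $O(H\operatorname{covol}\Lambda)$. Induction gives a doubling sequence in $\Lambda_H$, of total norm at most $1$, whose length $K'$ satisfies
$$
2^{K'}=\Omega\bigl(1/(H\operatorname{covol}\Lambda)\bigr).
$$
If $H=1$ we are done. Otherwise the last minimum equals $1$, so every point of $\mathbb R^r$ is within distance $r/2$ of $\Lambda_H$. We shall append $\lfloor\log_2H\rfloor$ terms.

*The new terms.* Put $z_1=2$. Given $z_q$, let $\varepsilon_q$ be the least $\varepsilon\ge0$ for which $\Lambda_H$ has a point of width at most $\varepsilon$ and height in $[z_q,(1+4\varepsilon)z_q]$. Let $v_q$ be such a point, and put $z_{q+1}=2\varphi(v_q)$. A lattice point nearest to $(z_q+r/2)e$ shows that $\varepsilon_q\le r$. The least value exists because the lattice is discrete.

*The errors are summable.* Fix an integer $j\ge0$, and put $\varepsilon=2^{-j}$. Let
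$$
U(z)=\{z'e+u:0\le z'\le z,\ |u|\le\varepsilon/2\},
$$
and let $\nu(z)$ be the Haar probability of its image in the torus $\mathbb R^r/\Lambda_H$. The function $\nu$ is non-decreasing. Multiplication by the integer $r2^j$ maps the image of $U(0)$ onto the whole torus, so $\nu(0)\ge(r2^j)^{-r}$.

Suppose $\varepsilon_q>\varepsilon$. Then $U(\varepsilon z_q)$ and its translate by $(1+2\varepsilon)z_qe$ have disjoint images. Otherwise some lattice point would have width at most $\varepsilon$ and height within $\varepsilon z_q+\varepsilon\le2\varepsilon z_q$ of $(1+2\varepsilon)z_q$, contrary to the definition of $\varepsilon_q$. Both sets lie in $U(4z_q)$. Since $z_{q+1}\ge2z_q$, we obtain
$$
2\nu(\varepsilon z_q)\le\nu(4z_q)\le\nu(\varepsilon z_{q'})\qquad\text{for all }q'\ge q+j+2.
$$
As $\nu\le1$, at most $(j+2)\,r\log_2(r2^j)$ indices $q$ have $\varepsilon_q>2^{-j}$. Summing over dyadic ranges, and using $\varepsilon_q\le r$, gives $\sum_q\varepsilon_q=O(1)$.

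*Conclusion.* It follows that $\varphi(v_q)\le2^q\prod_{q'\le q}(1+4\varepsilon_{q'})=O(2^q)$. Append $v_1,\dots,v_{\lfloor\log_2H\rfloor}$ to the first sequence. The heights keep doubling, because the earlier ones are at most $1$ and $\varphi(v_1)\ge2$.

Return to $\Lambda$ by dividing all heights by $H$. No norm increases, and the image of $v_q$ has norm at most $\varepsilon_q+O(2^q/H)$. The total norm is $O(1)$. The total length $K$ satisfies $2^K\ge2^{K'}H/2=\Omega(1/\operatorname{covol}\Lambda)$. ∎

**Proof of Theorem 3.** The upper bound is in Corollary 1.

*Directions.* Choose multiplicatively independent $\theta_{k_1},\dots,\theta_{k_r}$ and an integer $n\ge1$. Apply Lemma 4 to $\Lambda=n^{-1}\mathbb Z^r$ and $\varphi(z)=\sum_qz_q\log\theta_{k_q}$. Put $f_q=\varphi(ng_q)$. Then
$$
f_1>0,\qquad f_{q+1}\ge2f_q,\qquad2^K\ge\kappa_rn^r.
$$
Each $f_q$ is an integer combination of the numbers $\log\theta_k$. The absolute values of all the coefficients add up to at most $\sqrt r\,n$. Also $K\le n$, since each $g_q$ has norm at least $1/n$.

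Begin with one transfer from store 1 to store 2, of rate $1$ and bound $1$. It gives $h(u,v)=\max(0,v-u)$ and $D=D_0=\{0\}$. For $q=1,\dots,K$, shift by $f_q$ and then fold. By Lemma 3 this takes $O(n)$ hours in total. Define
$$
D_q=(D_{q-1}+f_q)\cup\bigl(-(D_{q-1}+f_q)\bigr).
$$
The elements of $D_{q-1}$ have absolute value at most $f_1+\dots+f_{q-1}<f_q$. Hence $D_{q-1}+f_q$ is positive. By induction, $|D_q|=2^q$ and $D\supseteq D_q$ after step $q$.

Take a bounded open box in the positive orthant that meets all the hyperplanes $\{s_1=e^fs_2\}$, $f\in D_K$. For $M$ large, $W(s)$ equals $h(s_1,s_2)$ plus a linear function on this box. Each of these $2^K$ hyperplanes therefore contains a wall.

Dividing all curves by $M$ dilates the subdivision and gives the catalogue $\{0,1\}$. Take $n$ to be a small constant multiple of $t$, rounded down, and add idle hours to reach hour $t$. This gives $\Omega(t^r)$ directions.

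*Regions.* Keep the slope $M$, and follow the construction above by a *sale*. This is one hour with curve $\psi(y)=y$ in which only store 2 moves, within $[-3A,-A]$ for a large $A$. Then translate that store by $2A$ and pin it. Up to a constant, the sale earns the previous value of $\xi_2$. It leaves only store 1 occupied, and the admissible optimum becomes $h(s_1,1)$ plus an affine function of $s$.

Carry out the construction and its sale $d-2$ times, each time starting on three free stores. This is possible because each repetition leaves only one store occupied. When a shift needs a store occupied by an earlier repetition, its content is moved away and back at rate $1$, as in Lemma 3.

The repetitions share no variables, so their admissible optima add. Let $J$ be the set of the $d-2$ stores occupied at the end. On any given bounded box in the positive orthant, for $M$ large,
$$
W(s)=\sum_{k\in J}h(s_k,1)+\text{an affine function}.
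$$
Each summand has at least $2^K$ kinks, and we take the box large enough to contain them all. Then $W$ has at least $2^{K(d-2)}=\Omega(n^{r(d-2)})$ regions. The instance uses $O(n)$ hours and the slopes $0,1,M$. Choosing $n$ proportional to $t$ as before completes the proof. ∎
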